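# Can a change in the mean function hide from the principal components?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Change-point procedures based on the first $d$ functional principal components are regarded as blind to changes orthogonal to these components. We show that, because the components are estimated from the same data, no change is invisible. For Gaussian errors, the CUSUM criterion at the change-point is stochastically strictly larger than under the null hypothesis. This holds for every sample size, every covariance of rank at least $d$ and every nonzero change, with an explicit margin that does not depend on the direction of the change. In particular, the exact principal component test is strictly unbiased, although its power is not monotone. For errors with four moments, we find the limit law of the criterion under orthogonal changes and a necessary and sufficient condition for consistency of the change-point estimator. We also obtain the limit distribution of the estimator in a regime where it is consistent although the change is exactly orthogonal to the leading eigenfunctions.

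**Keywords:** Change-point estimation; Functional principal components; Stochastic order; Unbiased test.

**AMS Subject Classification:** Primary 62H25, 62H15; Secondary 62R10, 60E15.

## 1 Introduction

A standard way to detect and date a change in a sequence of curves is to project the curves on their leading principal components and to apply a CUSUM procedure to the scores, see Berkes *et al.* (2009), Aue *et al.* (2009) and Aston and Kirch (2012). The standard objection is that a change orthogonal to these components is lost. It has motivated the fully functional methods of Aue *et al.* (2018) and Kirch *et al.* (2026), and the change-aligned projections of Torgovitski (2015) and Jiao *et al.* (2022). This paper asks whether such a change is in fact lost.

We consider the model
$$X_i=\mu+\Delta\,\mathbb I\{i>k^*\}+Y_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $1\le k^*<n$ and the $Y_i$ are independent, identically distributed, centered elements of $\mathcal L^2(\mathcal T)$ with $\mathbb E\|Y_1\|^2<\infty$. Their covariance operator $K$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and an orthonormal basis of eigenfunctions $\varphi_\ell$. Let $(\hat\lambda_\ell,\hat\varphi_\ell)$ be the eigenpairs of $\hat K=n^{-1}\sum_i(X_i-\bar X_n)\otimes(X_i-\bar X_n)$, and put
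$$\hat Q_n(k)=\frac1n\sum_{\ell=1}^d\frac1{\hat\lambda_\ell}\Big\langle\sum_{i=1}^k(X_i-\bar X_n),\hat\varphi_\ell\Big\rangle^2,\qquad \hat L_n(k)=\frac{n\,\hat Q_n(k)}{k(n-k)} .$$
The test statistic of Berkes *et al.* (2009) is $S_{n,d}=n^{-1}\sum_k\hat Q_n(k)$. The estimator $\hat k_n^*$ of Aue *et al.* (2009) is the smallest maximizer of $\hat Q_n$.

If $k^*=\lfloor\theta n\rfloor$, then $\hat K$ estimates $K_A=K+\theta(1-\theta)\Delta\otimes\Delta$. Aue *et al.* (2009) derive the limit distribution of $\hat k^*_n$ when $\Delta$ is not orthogonal to the first $d$ eigenfunctions of $K_A$, and they dismiss the orthogonal case as one of inconsistency. Aston and Kirch (2012) show that a change is detected if it is not orthogonal to $\varphi_1,\dots,\varphi_d$ or if it is large enough. Aue *et al.* (2018) compute the critical size when $K$ has rank one. These results do not describe what the procedures do below the critical size.

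Under the null hypothesis there is an exact theory, due to Läuter (1996) and Läuter *et al.* (1998). In the present notation it reads as follows.

**Theorem 1.1** *Let the errors be Gaussian, $1\le d\le n-2$ and $\lambda_d>0$. If $\Delta=0$, then $\hat L_n(k)$ has the $\mathrm{Beta}(\frac d2,\frac{n-1-d}2)$ distribution for each $1\le k<n$.*

Rejecting for large $\hat L_n(k)$ is the exact principal component test for a change at a given time $k$. Its power is much less accessible than its level. Unbiasedness is known for affine invariant tests (Perlman and Olkin, 1980), but principal components are not affine invariant. We know of no finite sample lower bound for the power of this test under a general covariance.

The closest phenomenon we know occurs in random matrix theory. Bloemendal *et al.* (2016) show that sample eigenvectors are biased towards a subcritical spike. Their result is asymptotic and concerns finite rank perturbations of the identity.

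Our main result, in Section 2, is a finite sample inequality for arbitrary $K$ and $\Delta$. Section 3 supplies the large sample theory of the orthogonal case without assuming normality. The proofs are in Section 4 and the appendices.

## 2 Finite sample behavior

Let $\tau_n=k^*(n-k^*)/n^2$, and let $\hat\Delta$ be the sample mean after $k^*$ minus the sample mean up to $k^*$. The fraction of the total variation explained by the change is $R_n^2=\tau_n\|\hat\Delta\|^2/\operatorname{tr}\hat K$. Its expected adjusted version is
$$\omega=\mathbb E\left[\frac{(n-1)R_n^2-1}{n-2}\right].$$
No dimension reduction enters $\omega$. For $0\le\eta\le1$ define the mixture
$$\pi_\eta=(1-\eta)\,\mathrm{Beta}\Big(\frac d2,\frac{n-1-d}2\Big)+\eta\,\mathrm{Beta}\Big(\frac d2+1,\frac{n-1-d}2\Big).$$
Thus $\pi_0$ is the null law, and $\pi_\eta(c,1]$ is strictly increasing in $\eta$ for $0<c<1$.

**Theorem 2.1** *Let the errors be Gaussian, $1\le d\le n-2$ and $\lambda_d>0$. Then, for every $\Delta$ and every $c\in(0,1)$,*
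$$P\big(\hat L_n(k^*)>c\big)\ \ge\ \pi_\omega(c,1], \tag{2.1}$$
*and*
$$\omega\ \ge\ \frac{n\tau_n\|\Delta\|^2}{n\tau_n\|\Delta\|^2+(n+3)\operatorname{tr}K}. \tag{2.2}$$

No eigenvalue gap is assumed, and (2.2) involves only the norm of $\Delta$. Hence even the first score alone responds to a change in any direction, however high its frequency. For fixed $\Delta\neq 0$ and $\theta\in(0,1)$, the bound (2.2) stays away from zero as $n\to\infty$.

**Corollary 2.1** *Let the assumptions of Theorem 2.1 hold and let $\Delta\ne0$.*

*(i) At every level in $(0,1)$, the power of the principal component test for a change at $k^*$ is strictly larger than the level.*

*(ii) The smallest maximizer of $\hat L_n$ equals $k^*$ with strictly larger probability than it does when $\Delta=0$. For $d=1$, the same is true of $\hat k_n^*$.*

Unbiasedness is usually deduced from monotonicity of the power along rays, by Anderson's (1955) inequality. The second part of the next proposition shows that no such proof exists here. The first part shows that $\omega$ in (2.1) cannot be multiplied by any constant larger than one.

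**Proposition 2.1** *Let the errors be Gaussian with $K=\varphi_1\otimes\varphi_1$, and let $d=1$ and $n\ge4$.*

*(i) If $\Delta\perp\varphi_1$ and $0<\|\Delta\|\to0$, then for every $c\in(0,1)$,*
$$\frac{P(\hat L_n(k^*)>c)-\pi_0(c,1]}{\pi_\omega(c,1]-\pi_0(c,1]}\to1 .$$

*(ii) There are $\Delta$, $t>1$ and $c\in(0,1)$ such that $P(\hat L_n(k^*)>c)$ is smaller under the change $t\Delta$ than under the change $\Delta$.*

Theorem 2.1 concerns the criterion at $k^*$. For the statistic $S_{n,d}$, which aggregates over all $k$, we prove strict unbiasedness only in the limit.

## 3 Limit distributions and consistency

In this section the errors need not be Gaussian. We assume throughout that $d$ is fixed and
$$\mathbb E\|Y_1\|^4<\infty,\qquad\lambda_1>\dots>\lambda_d>\lambda_{d+1},\qquad k^*=\lfloor\theta n\rfloor,\quad 0<\theta<1 .$$
The change function $\Delta_n$ may depend on $n$, and $\Delta_n\to\Delta$ in $\mathcal L^2(\mathcal T)$. This covers fixed and shrinking changes. Put $\tau=\theta(1-\theta)$ and, for $\ell\le d$,
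$$g_\ell(f)=1-\tau\sum_{j>d}\frac{\langle f,\varphi_j\rangle^2}{\lambda_\ell-\lambda_j},\qquad g_\ell=g_\ell(\Delta),\qquad w_\ell=\sqrt\tau\sum_{j>d}\frac{\langle\Delta,\varphi_j\rangle}{\lambda_\ell-\lambda_j}\,\varphi_j .$$
Note that $1\ge g_1\ge\dots\ge g_d$, with strict inequalities if $w_d\ne0$.

Suppose that $\Delta\perp\varphi_1,\dots,\varphi_d$. These are then eigenfunctions of $K_A$. On their orthogonal complement, the Cauchy–Schwarz inequality shows that $\lambda_d-K_A$ is positive definite if and only if $g_d>0$, and that it is semidefinite with kernel spanned by $w_d$ if $g_d=0$. So $g_d>0$ gives the orthogonal case of Aue *et al.* (2009), and $g_d=0$ is its boundary.

We allow small departures from orthogonality through the condition
$$\sqrt{n\tau/\lambda_\ell}\,\langle\Delta_n,\varphi_\ell\rangle\to a_\ell\in\mathbb R,\qquad\ell=1,\dots,d. \tag{3.1}$$
Let $\mathcal Z$ and $\mathcal E$ be independent centered Gaussian elements with the covariances of $Y_1$ and $Y_1\otimes Y_1$, respectively, and set
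$$M_\ell=a_\ell+\lambda_\ell^{-1/2}\langle\mathcal Z+\mathcal Ew_\ell,\varphi_\ell\rangle,\qquad\Gamma=\|w_d\|^2\langle\mathcal E\varphi_d,\varphi_d\rangle-\langle2\mathcal Z+\mathcal Ew_d,w_d\rangle .$$
Finally, let $h(t)=\min\{t/\theta,(1-t)/(1-\theta)\}$.

**Theorem 3.1** *If (3.1) holds and $g_d>0$, then in $D[0,1]$,*
$$\hat Q_n(\lfloor nt\rfloor)\xrightarrow{\mathcal D}Q(t)=\sum_{\ell=1}^d\big(B_\ell(t)+V_\ell\,h(t)\big)^2 .$$
*Here the $B_\ell$ are independent Brownian bridges, and $(V_\ell)$ is an independent Gaussian vector with*
$$\mathbb EV_\ell=\frac{\sqrt\tau a_\ell}{g_\ell},\qquad\operatorname{Cov}(V_\ell,V_j)=\tau\Big(\frac{\operatorname{Cov}(M_\ell,M_j)}{g_\ell g_j}-\mathbb I\{\ell=j\}\Big).$$
*Moreover, $\hat k_n^*/n$ converges in distribution to the maximizer of $Q$, whose law has no atoms. If $\Delta\ne0$, then the covariance matrix of $(V_\ell)$ is positive definite, and the limiting power of the test based on $S_{n,d}$ lies strictly between its level and one.*

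The mechanism is that the change tilts $\hat\varphi_\ell$ by an angle of order $n^{-1/2}$, and on average the tilt reinforces the fluctuation of the CUSUM at $k^*$. The effect can be large. Take Brownian motion errors, $d=1$, and $\Delta$ proportional to $\varphi_2$ with $\tau\|\Delta\|^2=s(\lambda_1-\lambda_2)$, $0<s<1$. Then
$$n\hat L_n(k^*)\xrightarrow{\mathcal D}\frac{1+s/8}{(1-s)^{2}}\,\chi_1^2 .$$
The 5% test at $k^*$ has limiting power $0.34$ for $s=0.5$ and $0.85$ for $s=0.9$. With the true $\varphi_1$ in place of $\hat\varphi_1$, its power would be $0.05$.

**Theorem 3.2** *The estimator is consistent, that is, $\hat k_n^*/n\xrightarrow{P}\theta$, if and only if*
$$n\sum_{\ell=1}^d\langle\Delta_n,\varphi_\ell\rangle^2\to\infty\qquad\text{or}\qquad g_d\le0 .$$

The boundary $g_d=0$ thus belongs to the region of consistency. To describe the limits there, let $D(t)=\theta t$ for $t\ge0$ and $D(t)=(1-\theta)|t|$ for $t<0$. Let $\Xi$ be the maximizer of $W-D$, where $W$ is a two-sided standard Brownian motion. Let $(S(j):j\in\mathbb Z)$ be a two-sided random walk with $S(0)=0$ and increments $S(j)-S(j-1)$ distributed as $Y_1$. Both are taken independent of $(\mathcal Z,\mathcal E)$.

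**Theorem 3.3** *Let (3.1) hold and $g_d=0$, and put $\varepsilon_n=g_d(\Delta_n)$.*

*(i) If $\sqrt n\,\varepsilon_n\to\infty$, then*
$$\frac{\hat k_n^*-k^*}{n\varepsilon_n^2}\xrightarrow{\mathcal D}\frac{\tau\,\Xi}{M_d^2}.$$

*(ii) If $\sqrt n\,\varepsilon_n\to\gamma\in\mathbb R$, then $\hat k_n^*-k^*=\mathcal O_P(1)$. Let $\zeta$ be the solution of*
$$\zeta-\frac{\|w_d\|^2}{\zeta}=\frac{\gamma+\Gamma}{\sqrt{\lambda_d}\,M_d}$$
*that has the sign of $M_d$. Then*
$$\hat k_n^*-k^*\xrightarrow{\mathcal D}\operatorname*{argmin}_{j\in\mathbb Z}\big\{D(j)+\sqrt\tau\,\langle S(j),w_d+\zeta\varphi_d\rangle\big\},$$
*provided the minimizer is almost surely unique, as it is for Gaussian errors.*

Suppose that $\Delta_n\perp\varphi_1,\dots,\varphi_d$ and $\varepsilon_n>0$. For every $n$, the first $d$ eigenfunctions of $K+\tau\Delta_n\otimes\Delta_n$ are then unique up to sign and exactly orthogonal to $\Delta_n$. The parameter $\boldsymbol\delta$ that drives the theorems of Aue *et al.* (2009) is therefore zero. The estimator is nevertheless consistent, and in case (ii) it has the same rate as for a fixed visible change. The variable $\Xi$ is the limit in their Theorem 2.2. The factor $M_d^{-2}$ makes the tails in (i) so heavy that the limit has no mean.

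In case (ii) the function $\hat\varphi_d$ has a random limit. This is familiar for eigenvalue gaps of order $n^{-1/2}$, see Paindaveine *et al.* (2020).

## 4 Proofs

Subsection 4.1 expresses $\hat L_n$ through a Gram matrix, and Subsection 4.2 proves the finite sample inequality. Subsections 4.3 and 4.4 contain the large sample arguments. We write $|\cdot|$ for the Euclidean norm, $C\succeq\pi$ if the law of $C$ is stochastically at least $\pi$, and
$$h_n(k)=\min\{k/k^*,(n-k)/(n-k^*)\}.$$

### 4.1 Preliminary calculations

Let the assumptions of Theorem 2.1 hold and put $m=n-1$. Choose an $m\times n$ matrix $J$ whose rows are orthonormal and orthogonal to $(1,\dots,1)$, and put $x_i=\sum_jJ_{ij}X_j$. Let $\mathbf u_k\in\mathbb R^m$ be the unit vector in the direction of $J(\mathbb I\{j>k\})_{j\le n}$, and write $\mathbf u=\mathbf u_{k^*}=(u_1,\dots,u_m)^T$. Then the $x_i$ are independent and
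$$x_i\sim N(u_ib,K),\qquad b=\sqrt{n\tau_n}\,\Delta .$$

Let $G=(\langle x_i,x_j\rangle)_{i,j\le m}$. For a symmetric matrix $A$, let $\Pi(A)$ be the projection on the span of its $d$ leading eigenvectors. Since $n\hat K=\sum_ix_i\otimes x_i$, the vectors $(\langle x_i,\hat\varphi_\ell\rangle)_{i\le m}/(n\hat\lambda_\ell)^{1/2}$ are the leading unit eigenvectors of $G$. Hence
$$\hat L_n(k)=|\Pi(G)\mathbf u_k|^2,\qquad R_n^2=\frac{\mathbf u^TG\mathbf u}{\operatorname{tr}G}. \tag{4.1}$$
We shall use that $\pi_\eta$ has density $1+\eta(mc/d-1)$ with respect to $\pi_0$.

**Lemma 4.1** *Let $A$ be a positive semidefinite $m\times m$ matrix whose $j$ largest eigenvalues are simple, $0\le j<m$. If $\mathbf z$ is not orthogonal to any eigenspace of $A$, then the $j+1$ largest eigenvalues of $A+\mathbf z\mathbf z^T$ are simple and positive.*

**Proof.** Let $\alpha_1>\alpha_2>\dots$ be the distinct eigenvalues of $A$ and put $\alpha_0=\infty$. The equation $\mathbf z^T(s-A)^{-1}\mathbf z=1$ has a root in each interval $(\alpha_i,\alpha_{i-1})$, and each root is an eigenvalue of $A+\mathbf z\mathbf z^T$. Each $\alpha_i$ persists with its multiplicity reduced by one. This accounts for all $m$ eigenvalues, and the assertion follows. □

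The matrix $G$ is the sum over $\ell$ of the independent matrices $\mathbf z_\ell\mathbf z_\ell^T$, where $\mathbf z_\ell=(\langle x_i,\varphi_\ell\rangle)_{i\le m}$. The vectors $\mathbf z_1,\dots,\mathbf z_d$ have densities. Adding their terms last and applying Lemma 4.1 $d$ times shows that the $d$ largest eigenvalues of $G$ are almost surely simple and positive. Thus (4.1) is well defined, and $\Pi$ is almost surely continuous at $G$.

### 4.2 Proof of Theorem 2.1

We first find a basis in which the coordinates of the data form a random walk started at $\mathbf u$. We then build $G$ by following the walk backwards. Each step adds a rank one matrix, which pulls the leading eigenspace towards the current position, and then moves the position at random. The family $(\pi_\eta)$ controls both operations.

The first lemma is a form of the Stieltjes–Krein solution of the inverse problem for a string with beads (Gantmacher and Krein, 2002, Supplement II). We include the short proof.

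**Lemma 4.2** *Let $K$ be positive definite on a finite-dimensional space containing $b$. There are an orthonormal basis $(e_j)$, an integer $q\ge0$ and numbers $0=r_0<r_1<\dots<r_q$ with the following properties. The coordinates $b_j=\langle b,e_j\rangle$ are positive for $j\le q$ and zero for $j>q$. Moreover,*
$$\langle Ke_i,e_j\rangle=b_ib_j\,r_{\min(i,j)}\quad(i,j\le q),\qquad\langle Ke_i,e_j\rangle=0\quad(i\le q<j).$$

**Proof.** We use induction on the dimension. If $b=0$, take $q=0$. Otherwise put $f=K^{-1}b$, $e_1=f/\|f\|$ and $r_1=1/\langle b,f\rangle>0$. By the Cauchy–Schwarz inequality for the inner product $\langle K\cdot,\cdot\rangle$, the operator $K'=K-r_1b\otimes b$ is positive semidefinite with kernel spanned by $e_1$. Apply the induction hypothesis on $e_1^\perp$ to $K'$ and $b-b_1e_1$, and add $r_1$ to the resulting numbers. Since $\langle Ke_i,e_j\rangle=r_1b_ib_j+\langle K'e_i,e_j\rangle$, the assertion follows. □

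For $0<y\le1$, let $\sigma_y(c)=c/(c+y^2(1-c))$. This increasing map multiplies the odds $c/(1-c)$ by $y^{-2}$.

**Lemma 4.3** *(i) Let $A$ be positive semidefinite with simple eigenvalues, and let the unit vector $\mathbf v$ be orthogonal to none of its eigenvectors. For $s>0$ and $y=\operatorname{tr}A/(\operatorname{tr}A+s)$,*
$$|\Pi(A+s\mathbf v\mathbf v^T)\mathbf v|^2\ge\sigma_y\big(|\Pi(A)\mathbf v|^2\big).$$

*(ii) If $C\succeq\pi_\eta$, then $\sigma_y(C)\succeq\pi_{1-y(1-\eta)}$.*

**Proof.** (i) By Lemma 4.1, $A+s\mathbf v\mathbf v^T$ has simple eigenvalues $\mu_1>\dots>\mu_m\ge0$ for all $s\ge0$. Its unit eigenvectors $\mathbf e_i$ may therefore be chosen smooth in $s$. The numbers $p_i=\mathbf v^T\mathbf e_i$ do not vanish, since otherwise $\mathbf e_i$ would be an eigenvector of $A$ orthogonal to $\mathbf v$. Differentiating the eigenvalue equation gives $\mathbf e_i'=\sum_{j\ne i}p_ip_j(\mu_i-\mu_j)^{-1}\mathbf e_j$. Hence $c(s)=\sum_{i\le d}p_i^2$ satisfies
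$$c'(s)=2\sum_{i\le d<j}\frac{p_i^2p_j^2}{\mu_i-\mu_j}\ge\frac{2c(s)(1-c(s))}{\operatorname{tr}A+s}.$$
Divide by $c(1-c)$ and integrate.

(ii) First let $C$ have law $\pi_0$. Its odds have density proportional to $o^{d/2-1}(1+o)^{-m/2}$. Therefore the density of $\sigma_y(C)$ with respect to $\pi_0$ is
$$y^d\big(1-(1-y^2)c\big)^{-m/2}.$$
Subtract the linear density of $\pi_{1-y^d}$. The difference is convex, vanishes at $c=0$ and has $\pi_0$-integral zero. It is thus first nonpositive and then nonnegative, so $\sigma_y(C)\succeq\pi_{1-y^d}$. In particular $\sigma_y(C)\succeq\pi_{1-y}$.

If $C$ has law $\pi_1$, then $\sigma_y(C)\ge C$ gives $\sigma_y(C)\succeq\pi_1$. Mixing the two cases and using the monotonicity of $\sigma_y$ completes the proof. □

Let $F(\mathbf v,\kappa)$ denote the von Mises–Fisher law on the unit sphere of $\mathbb R^m$, with density proportional to $\mathbf x\mapsto\exp(\kappa\mathbf v^T\mathbf x)$.

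**Lemma 4.4** *For each $\kappa>0$ there are $\rho\in[0,1]$ and a Markov kernel $\mathcal M$ on $[0,1]$ with the following properties for every unit vector $\mathbf v$ and $\mathbf V\sim F(\mathbf v,\kappa)$.*

*(i) For every symmetric $A$, $\ \mathbb E[\mathbf V^TA\mathbf V]-\operatorname{tr}A/m=\rho\,(\mathbf v^TA\mathbf v-\operatorname{tr}A/m)$.*

*(ii) For every orthogonal projection $\Pi$ of rank $d$, the law of $|\Pi\mathbf V|^2$ is $\mathcal M(|\Pi\mathbf v|^2,\cdot)$.*

*(iii) $\mathcal M$ preserves the stochastic order and maps $\pi_\eta$ to $\pi_{\rho\eta}$.*

**Proof.** By symmetry about $\mathbf v$, we have $\mathbb E\mathbf V\mathbf V^T=\rho\mathbf v\mathbf v^T+(1-\rho)I/m$ for some $\rho\le1$. This gives (i).

A uniform unit vector has the form $\sqrt C\,\mathbf V_1+\sqrt{1-C}\,\mathbf V_2$. Here $C\sim\pi_0$, the vectors $\mathbf V_1$ and $\mathbf V_2$ are uniform on the unit spheres of the range and kernel of $\Pi$, and all three are independent. Put $c=|\Pi\mathbf v|^2$ and average the exponential over $\mathbf V_1$ and $\mathbf V_2$. This shows that $|\Pi\mathbf V|^2$ has the $\pi_0$-density
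$$k(c,c')=\mathrm{const}(\kappa)\,\Phi_d(\kappa^2cc')\,\Phi_{m-d}\big(\kappa^2(1-c)(1-c')\big),$$
where $\Phi_p(x)=\mathbb E\cosh(\sqrt x\,U)$ and $U$ is a coordinate of a uniform unit vector in $\mathbb R^p$. This proves (ii).

Each $\Phi_p$ is a power series with nonnegative coefficients, so $t\mapsto\log\Phi_p(e^t)$ is convex. Consequently $\partial_c\partial_{c'}\log k\ge0$. The kernel thus has monotone likelihood ratio and preserves the stochastic order.

By (i) with $A=\Pi$,
$$\int(c'-d/m)\,k(c,c')\,\pi_0(dc')=\rho\,(c-d/m).$$
Monotonicity forces $\rho\ge0$. Since $k$ is symmetric and integrates to one in each variable, the same identity shows that the density $1+\eta(mc/d-1)$ is mapped to $1+\rho\eta(mc'/d-1)$. □

**Proof of Theorem 2.1.** *Step 1: reduction to finite dimension.* Project the $x_i$ on $H_p=\operatorname{span}(b,\varphi_1,\dots,\varphi_p)$, and add independent $N(0,p^{-2}I)$ vectors in $H_p\oplus\mathbb R^m$. As $p\to\infty$, the resulting Gram matrices converge to $G$ in probability. By (4.1) and the continuity of $\Pi$ at $G$, both $\hat L_n(k^*)$ and $\omega$ converge. The stochastic order is preserved by weak limits, so it suffices to prove (2.1) for the approximating model.

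Apply Lemma 4.2 to the mean $b$ and the covariance of this model on $H_p$. Put $\mathbf Z_0=\mathbf u$ and $\mathbf Z_j=(\langle x_i,e_j\rangle/b_j)_{i\le m}$ for $1\le j\le q$. These vectors have mean $\mathbf u$ and cross-covariances $r_{\min(j,j')}I$. They therefore form a random walk with independent $N(0,(r_j-r_{j-1})I)$ increments, and
$$G=G_0+\sum_{j=1}^qb_j^2\,\mathbf Z_j\mathbf Z_j^T .$$
The matrix $G_0$ collects the remaining coordinates. It is independent of the walk, and its law is invariant under orthogonal conjugation. It contains an independent nonsingular Wishart summand, coming from $\mathbb R^m$, so its eigenvalues are almost surely simple.

*Step 2: reversing the walk.* Condition on the lengths $|\mathbf Z_j|$ and on the diagonal matrix $\Lambda$ of eigenvalues of $G_0$. All laws and expectations are conditional until the end of Step 3. The directions $\mathbf v_j=\mathbf Z_j/|\mathbf Z_j|$, $1\le j\le q$, have joint density proportional to
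$$\prod_{j=1}^q\exp(\kappa_j\mathbf v_{j-1}^T\mathbf v_j),\qquad\kappa_j=\frac{|\mathbf Z_{j-1}||\mathbf Z_j|}{r_j-r_{j-1}}, \tag{4.2}$$
where $\mathbf v_0=\mathbf u$. We may write $G_0=O\Lambda O^T$ with an independent Haar orthogonal matrix $O$.

Rotate all vectors and matrices by $O^T$. This changes neither $|\Pi(G)\mathbf v_0|^2$ nor $\mathbf v_0^TG\mathbf v_0$. Afterwards $G_0=\Lambda$, the vector $\mathbf v_0$ is uniform, and (4.2) is proportional to the joint density of $(\mathbf v_0,\dots,\mathbf v_q)$. The normalizing constant of $F(\mathbf v,\kappa)$ does not depend on $\mathbf v$. Hence $\mathbf v_q$ is uniform, and given $\mathbf v_j,\dots,\mathbf v_q$, the vector $\mathbf v_{j-1}$ has law $F(\mathbf v_j,\kappa_j)$.

Define
$$A_q=\Lambda,\qquad A_{j-1}=A_j+b_j^2|\mathbf Z_j|^2\,\mathbf v_j\mathbf v_j^T .$$
Then $A_0=G$, the matrix $A_j$ depends only on $\mathbf v_{j+1},\dots,\mathbf v_q$, and the traces $t_j=\operatorname{tr}A_j$ are constants. Given $A_j$, the vector $\mathbf v_j$ has a density. By Lemma 4.1 and backward induction, the pair $(A_j,\mathbf v_j)$ therefore almost surely satisfies the assumptions of Lemma 4.3(i).

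*Step 3: induction.* Put
$$\omega_j=\frac{m\,\mathbb E[\mathbf v_j^TA_j\mathbf v_j]/t_j-1}{m-1}.$$
We claim that
$$0\le\omega_j\le1\qquad\text{and}\qquad|\Pi(A_j)\mathbf v_j|^2\succeq\pi_{\omega_j}. \tag{4.3}$$
For $j=q$ this holds with $\omega_q=0$, since $\mathbf v_q$ is uniform.

Assume (4.3) for some $j\ge1$. By Lemma 4.3,
$$|\Pi(A_{j-1})\mathbf v_j|^2\succeq\pi_\eta,\qquad1-\eta=(1-\omega_j)\frac{t_j}{t_{j-1}}=\frac m{m-1}\,\frac{\mathbb E[t_j-\mathbf v_j^TA_j\mathbf v_j]}{t_{j-1}} .$$
Since $t_j-\mathbf v_j^TA_j\mathbf v_j=t_{j-1}-\mathbf v_j^TA_{j-1}\mathbf v_j$, this means that
$$\eta=\frac{m\,\mathbb E[\mathbf v_j^TA_{j-1}\mathbf v_j]/t_{j-1}-1}{m-1}.$$
Now apply Lemma 4.4 to $\mathbf v_{j-1}$, given $\mathbf v_j,\dots,\mathbf v_q$. Part (i) yields $\omega_{j-1}=\rho\eta$. Parts (ii) and (iii) yield $|\Pi(A_{j-1})\mathbf v_{j-1}|^2\succeq\pi_{\rho\eta}$. This proves (4.3) for $j-1$.

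Take $j=0$ and remove the conditioning. By (4.1), $\omega_0$ has expectation $\omega$. Since $\pi_\eta$ is affine in $\eta$, we obtain (2.1).

*Step 4: proof of (2.2).* Return to the original model and choose $J$ so that $\mathbf u=(1,0,\dots,0)^T$. Put $T=\sum_i\|x_i\|^2$. Since $x_2,\dots,x_m$ are exchangeable,
$$\omega=\mathbb E\,\frac{\|x_1\|^2-\|x_2\|^2}{T}=\int_0^\infty\mathbb E\big[(\|x_1\|^2-\|x_2\|^2)e^{-sT}\big]\,ds .$$
Under the probability with density $e^{-sT}/\mathbb Ee^{-sT}$, the $x_i$ are Gaussian with a common covariance. The mean of $x_1$ is then $(I+2sK)^{-1}b$, and $x_2$ is centered. The integrand therefore equals $\|(I+2sK)^{-1}b\|^2\,\mathbb Ee^{-sT}$. By Jensen's inequality it is at least
$$\|b\|^2e^{-4s\lambda_1}\,e^{-s(\|b\|^2+m\operatorname{tr}K)} .$$
Integrating and using $\lambda_1\le\operatorname{tr}K$ gives (2.2). □

**Proof of Corollary 2.1.** Part (i) follows from Theorems 1.1 and 2.1.

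For (ii), put $L=\hat L_n(k^*)$. The orthogonal maps that fix $\mathbf u$ preserve the law of $G$, and they act transitively on the rank $d$ projections with a given value of $|\Pi\mathbf u|^2$. We may therefore represent the range of $\Pi(G)$ as
$$\operatorname{span}\big(\sqrt L\,\mathbf u+\sqrt{1-L}\,\mathbf f_1,\ \mathbf f_2,\dots,\mathbf f_d\big),$$
where $(\mathbf f_1,\dots,\mathbf f_d)$ is a uniform orthonormal frame in $\mathbf u^\perp$, independent of $L$. By (2.1), $L>0$ almost surely. With $t=\sqrt{(1-L)/L}$,
$$\frac{\hat L_n(k)}{\hat L_n(k^*)}=(\mathbf u_k^T\mathbf u+t\,\mathbf u_k^T\mathbf f_1)^2+(1+t^2)\sum_{j=2}^d(\mathbf u_k^T\mathbf f_j)^2 .$$

For $k\ne k^*$ we have $\mathbf u_k^T\mathbf f_1\ne0$ almost surely. The right side is then convex in $t$, tends to infinity with $t$, and is less than one at $t=0$ by Bessel's inequality. Hence there is a function $C\in(0,1)$ of the frame such that $k^*$ is the unique maximizer if $L>C$ and is not a maximizer if $L<C$. Now apply (i) conditionally on $C$.

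For $d=1$, the ratio $\hat Q_n(k)/\hat Q_n(k^*)$ is a constant multiple of the same function and equals $h_n(k)^2<1$ at $t=0$. The same argument applies. □

### 4.3 Proofs of Theorems 3.1 and 3.2

Let $\tilde Y_i$ be $Y_i$ minus the average of the errors on the same side of $k^*$. Put
$$\tilde K=\frac1n\sum_{i=1}^n\tilde Y_i\otimes\tilde Y_i,\qquad C_n(k)=\sum_{i\le k}\tilde Y_i,\qquad z=\sqrt{\tau_n}\,\hat\Delta .$$
Then
$$\hat K=\tilde K+z\otimes z,\qquad\sum_{i\le k}(X_i-\bar X_n)=C_n(k)-n\sqrt{\tau_n}\,h_n(k)\,z .$$
With $\beta_\ell=\langle z,\hat\varphi_\ell\rangle$, this gives
$$\hat Q_n(k)=\sum_{\ell=1}^d\frac1{\hat\lambda_\ell}\Big(\sqrt{n\tau_n}\,h_n(k)\beta_\ell-\frac{\langle C_n(k),\hat\varphi_\ell\rangle}{\sqrt n}\Big)^2 . \tag{4.4}$$
We have $C_n(k^*)=0$, $\hat Q_n(\hat k_n^*)\ge\hat Q_n(k^*)$ and $1-h_n(k)\ge|k-k^*|/n$. The triangle inequality therefore yields
$$\frac{|\hat k_n^*-k^*|}{n}\,\hat Q_n(k^*)^{1/2}\le\frac{\|C_n(\hat k_n^*)\|}{(n\hat\lambda_d)^{1/2}} . \tag{4.5}$$

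Put $\mathcal Z_n=\sqrt n(z-\sqrt\tau\Delta_n)$ and $\mathcal E_n=\sqrt n(\tilde K-K)$. Apply Donsker's theorem in Hilbert space (Kuelbs, 1973) to $(Y_i,Y_i\otimes Y_i-K)$. It shows that $(\mathcal Z_n,\mathcal E_n)\xrightarrow{\mathcal D}(\mathcal Z,\mathcal E)$ and $\max_k\|C_n(k)\|=\mathcal O_P(\sqrt n)$. It also gives, jointly,
$$\frac{\langle C_n(\lfloor nt\rfloor),\varphi_\ell\rangle}{\sqrt{n\lambda_\ell}}\xrightarrow{\mathcal D}B_\ell^\circ(t)=B_\ell(t)-h(t)B_\ell(\theta),\qquad\ell\le d. \tag{4.6}$$
The limits $\mathcal Z$, $\mathcal E$ and $(B_\ell^\circ)$ are independent, because the three underlying sums have mutually orthogonal weight vectors.

Let $(\tilde\lambda_j,\tilde\varphi_j)$ be a complete system of eigenpairs of $\tilde K$, with $\langle\tilde\varphi_j,\varphi_j\rangle\ge0$, and put $z_j=\langle z,\tilde\varphi_j\rangle$. First order perturbation theory for simple eigenvalues gives, for $\ell\le d$,
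$$\tilde\lambda_\ell=\lambda_\ell+\frac{\langle\mathcal E_n\varphi_\ell,\varphi_\ell\rangle}{\sqrt n}+\mathcal O_P(n^{-1}),\qquad\tilde\varphi_\ell=\varphi_\ell+\frac1{\sqrt n}\sum_{j\ne\ell}\frac{\langle\mathcal E_n\varphi_\ell,\varphi_j\rangle}{\lambda_\ell-\lambda_j}\varphi_j+\mathcal O_P(n^{-1}). \tag{4.7}$$
Consequently,
$$z_\ell=\sqrt\tau\langle\Delta_n,\varphi_\ell\rangle+\mathcal O_P(n^{-1/2}),\qquad\text{and under (3.1),}\quad\sqrt n\,z_\ell\xrightarrow{\mathcal D}\sqrt{\lambda_\ell}\,M_\ell , \tag{4.8}$$
jointly with the preceding limits.

For $s\ge\tilde\lambda_d$ define
$$\tilde{\mathcal R}(s)=\sum_{j>d}\frac{\tilde\varphi_j\otimes\tilde\varphi_j}{s-\tilde\lambda_j},\qquad\tilde g(s)=1-\langle z,\tilde{\mathcal R}(s)z\rangle ,$$
so that $\tilde g'(s)=\|\tilde{\mathcal R}(s)z\|^2$. Since $\lambda_d>\lambda_{d+1}$, we have $\tilde{\mathcal R}(s_n)z\xrightarrow{P}w_\ell$ and $\tilde g(s_n)\xrightarrow{P}g_\ell$ whenever $s_n\xrightarrow{P}\lambda_\ell$, $\ell\le d$.

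Put $\alpha_{\ell j}=\langle\hat\varphi_\ell,\tilde\varphi_j\rangle$, with signs chosen so that $\alpha_{\ell\ell}\ge0$. Note that $\hat\lambda_\ell\ge\tilde\lambda_\ell$. The equation $(\hat\lambda_\ell-\tilde K)\hat\varphi_\ell=\beta_\ell z$ implies, for $\ell\le d$,
$$(\hat\lambda_\ell-\tilde\lambda_j)\,\alpha_{\ell j}=\beta_\ell z_j, \tag{4.9}$$
$$\hat\varphi_\ell=\sum_{j\le d}\alpha_{\ell j}\tilde\varphi_j+\beta_\ell\,\tilde{\mathcal R}(\hat\lambda_\ell)z. \tag{4.10}$$
Taking the inner product of (4.10) with $z$ gives
$$\beta_\ell\,\tilde g(\hat\lambda_\ell)=\sum_{j\le d}\alpha_{\ell j}z_j . \tag{4.11}$$

**Proof of Theorem 3.1.** We have $\hat K\xrightarrow{P}K_A$, and the first $d$ eigenpairs of $K_A$ are the simple pairs $(\lambda_\ell,\varphi_\ell)$. Hence $\hat\lambda_\ell\xrightarrow{P}\lambda_\ell$ and $\hat\varphi_\ell\xrightarrow{P}\varphi_\ell$. By (4.11), $\sqrt n\beta_\ell=\sqrt nz_\ell/g_\ell+o_P(1)$. From (4.4), (4.6), (4.8) and the symmetry of $(B^\circ_\ell)$,
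$$\hat Q_n(\lfloor nt\rfloor)\xrightarrow{\mathcal D}\sum_{\ell=1}^d\big(B_\ell^\circ(t)+h(t)\sqrt\tau M_\ell/g_\ell\big)^2 .$$

The covariance matrix of $(M_\ell/g_\ell)$ is at least $\operatorname{diag}(g_\ell^{-2})$. Here $0<g_\ell\le1$, and $g_\ell<1$ if $\Delta\ne0$. So $(V_\ell)$ is well defined, and it is nondegenerate if $\Delta\ne0$. The vector $(B_\ell(\theta)+V_\ell)$ is independent of $(B_\ell^\circ)$ and has the law of $(\sqrt\tau M_\ell/g_\ell)$. This identifies the limit as $Q$.

By the Cameron–Martin theorem, the law of $Q$ is equivalent to that of the squared Bessel bridge $\sum_\ell B_\ell^2$. The latter has an almost surely unique maximizer, whose law has no atoms. The same is therefore true of $Q$, and the continuous mapping theorem applies to $\hat k_n^*/n$.

Finally, $S_{n,d}\xrightarrow{\mathcal D}\int_0^1Q$. Given $(V_\ell)$, expansion in the sine basis writes $\int_0^1Q$ as a weighted sum of independent noncentral $\chi_1^2$ variables, with the same weights as under the null hypothesis. If $\Delta\neq0$, some noncentrality is almost surely positive. The sum has positive probability of being arbitrarily small. Its upper tail at every positive point is thus strictly larger than the null tail and less than one. □

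**Proof of Theorem 3.2.** If both conditions fail, then $g_d>0$ and (3.1) holds along a subsequence. Theorem 3.1 rules out consistency.

Suppose now that one of the conditions holds. By (4.5), it suffices to show that $\hat Q_n(k^*)\xrightarrow{P}\infty$. If this fails, there are a constant $c$ and a subsequence along which the events $\Omega_n=\{\hat Q_n(k^*)\le c\}$ have probability bounded away from zero. The following estimates hold on $\Omega_n$.

By (4.4), $\beta_\ell=\mathcal O_P(n^{-1/2})$ for $\ell\le d$. Since $\hat\lambda_\ell=\langle\tilde K\hat\varphi_\ell,\hat\varphi_\ell\rangle+\beta_\ell^2$, Ky Fan's maximum principle gives
$$\sum_{\ell\le d}(\hat\lambda_\ell-\tilde\lambda_\ell)\le\sum_{\ell\le d}\beta_\ell^2 .$$
Every term on the left is nonnegative, so $\hat\lambda_\ell=\lambda_\ell+o_P(1)$. By (4.9) and (4.10), the matrix $(\alpha_{\ell j})_{\ell,j\le d}$ tends to the identity. Solving (4.11) gives
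$$\sqrt n\,z_\ell=g_\ell\sqrt n\,\beta_\ell+o_P(1)=\mathcal O_P(1). \tag{4.12}$$

By (4.8), the numbers $\sqrt n\langle\Delta_n,\varphi_\ell\rangle$ are bounded along the subsequence. The first condition of the theorem therefore fails, so $g_d\le0$. Passing to a further subsequence, we may also assume (3.1).

Equation (4.9) with $\ell=j=d$ shows that $\beta_dz_d\ge0$. Multiplying (4.12) for $\ell=d$ by $\sqrt nz_d$, we find $nz_d^2\le o_P(1)$ on $\Omega_n$. This contradicts (4.8), because $P(M_d=0)=0$. □

### 4.4 Proof of Theorem 3.3

Now $\Delta\ne0$, and the $d$ largest eigenvalues of $K_A$ are still $\lambda_1,\dots,\lambda_d$. Hence $\hat\lambda_\ell\xrightarrow{P}\lambda_\ell$ for $\ell\le d$. For $\ell<d$ we have $g_\ell>0$, so (4.11) gives $\beta_\ell=\mathcal O_P(n^{-1/2})$. Appendix B shows that, jointly with (4.8),
$$\sqrt n\big(\tilde g(\tilde\lambda_d)-\varepsilon_n\big)\xrightarrow{\mathcal D}\Gamma . \tag{4.13}$$

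We first determine $\beta_d$ and $\hat\varphi_d$. By (4.9), $\alpha_{dj}=\beta_d\,\mathcal O_P(n^{-1/2})$ for $j<d$. With probability tending to one, $z_d\ne0$. Then $\beta_d\ne0$ as well, since otherwise (4.10) would give $\alpha_{dd}=1$ and (4.11) would give $z_d=0$.

Put $\zeta_n=\alpha_{dd}/\beta_d$. By (4.9), $(\hat\lambda_d-\tilde\lambda_d)\zeta_n=z_d$, so $\zeta_n$ has the sign of $z_d$. Divide (4.11) by $\beta_dz_d$ and apply the mean value theorem to $\tilde g$ between $\tilde\lambda_d$ and $\hat\lambda_d$. Together with (4.10), this yields
$$\zeta_n-\frac{\|w_d\|^2+o_P(1)}{\zeta_n}=\frac{\tilde g(\tilde\lambda_d)}{z_d}+o_P(1),\qquad\frac{\hat\varphi_d}{\beta_d}=\zeta_n\tilde\varphi_d+w_d+o_P(1). \tag{4.14}$$

In case (i) put $N_n=n\varepsilon_n^2$. By (4.13), (4.14) and the sign of $\zeta_n$, we have $\zeta_n=(1+o_P(1))\varepsilon_n/z_d$, so $|\zeta_n|\xrightarrow{P}\infty$. Consequently,
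$$\hat\varphi_d\xrightarrow{P}\varphi_d,\qquad\sqrt{N_n}\,\beta_d\xrightarrow{\mathcal D}\sqrt{\lambda_d}\,M_d .$$
In case (ii) put $N_n=1$. Then $\zeta_n\xrightarrow{\mathcal D}\zeta$, and jointly
$$\hat\varphi_d/\beta_d\xrightarrow{\mathcal D}w_d+\zeta\varphi_d,\qquad\beta_d^2\xrightarrow{\mathcal D}(\zeta^2+\|w_d\|^2)^{-1}.$$
In both cases $N_n=o(n)$, and $N_n\hat Q_n(k^*)/n$ has a positive and finite limit in distribution.

Next we localize the estimator. The ratio $C_n(k^*+j)/j$ is the difference of two averages, each of at least $|j|$ errors. Doob's inequality for the reverse martingale of averages gives, for $N\ge1$,
$$\mathbb E\max_{|j|\ge N}\frac{\|C_n(k^*+j)\|^2}{j^2}\le\mathrm{const}\cdot\frac{\operatorname{tr}K}N .$$
Taking for $N$ a large multiple of $N_n$ and using (4.5), we obtain $\hat k_n^*-k^*=\mathcal O_P(N_n)$.

Fix $c>0$. Uniformly in $|j|\le cN_n$, we have $\|C_n(k^*+j)\|=\mathcal O_P(\sqrt{N_n})$ and $1-h_n(k^*+j)=(1+o(1))D(j)/(n\tau)$. Expanding (4.4), we see that the terms with $\ell<d$ and those quadratic in $C_n$ are negligible. Hence, uniformly in this range,
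$$\hat Q_n(k^*+j)-\hat Q_n(k^*)=-\frac2{\lambda_d}\Big\{\beta_d^2D(j)+\sqrt\tau\,\beta_d\langle C_n(k^*+j),\hat\varphi_d\rangle\Big\}+o_P(1). \tag{4.15}$$

Up to an error $o_P(\sqrt{N_n})$, the process $C_n(k^*+j)$ is the two-sided random walk of the errors near $k^*$. Deleting these $o(n)$ errors changes $\mathcal Z_n$ and $\mathcal E_n$ by $o_P(1)$. The walk is therefore asymptotically independent of $(\mathcal Z_n,\mathcal E_n)$.

In case (i), put $j=\lfloor N_nt\rfloor$. Then (4.15) converges weakly on compact intervals to
$$-2\big\{M_d^2D(t)+\sqrt\tau\,M_dW(t)\big\}.$$
By Brownian scaling, its unique maximizer has the law of $\tau\Xi/M_d^2$. In case (ii), the limit of (4.15) is a negative multiple of $D(j)+\sqrt\tau\langle S(j),w_d+\zeta\varphi_d\rangle$. In both cases the argmax continuous mapping theorem completes the proof. □

## Appendices

### A Proof of Proposition 2.1

Here $G=\mathbf z\mathbf z^T+s\,\mathbf u\mathbf u^T$, where $\mathbf z\sim N(\langle b,\varphi_1\rangle\mathbf u,I)$ and $s=\|b\|^2-\langle b,\varphi_1\rangle^2$. Put $\xi=\mathbf u^T\mathbf z$ and $\chi=|\mathbf z-\xi\mathbf u|$. These variables are independent. Diagonalizing a $2\times2$ matrix gives $\hat L_n(k^*)=\cos^2\phi$, where $0<\phi<\pi/2$ and
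$$\cot2\phi=\frac{s+\xi^2-\chi^2}{2|\xi|\chi}.$$

(i) Write $c=\cos^2\phi_c$ and $\xi^2/|\mathbf z|^2=\cos^2\phi_0$, with both angles in $(0,\pi/2)$. The variable $\cos^2\phi_0$ has law $\pi_0$, with density $p_0$ say, and it is independent of $|\mathbf z|$. With $y=s/|\mathbf z|^2$, the event $\hat L_n(k^*)>c$ is
$$\sin(2\phi_0-2\phi_c)<y\sin2\phi_c .$$
Given $y$, its probability is $\pi_0(c,1]+2c(1-c)p_0(c)\,y+o(y)$ as $y\to0$. Since $\mathbb E|\mathbf z|^{-2}<\infty$ for $m\ge3$, dominated convergence shows that the numerator in (i) is asymptotic to
$$2c(1-c)p_0(c)\,s\,\mathbb E|\mathbf z|^{-2}.$$
So is the denominator. Indeed, differentiation in $c$ verifies that $\pi_1(c,1]-\pi_0(c,1]=2c(1-c)p_0(c)$, and the first identity in Step 4 gives $\omega=s\,\mathbb E(s+|\mathbf z|^2)^{-1}$.

(ii) Take $b=t(\varphi_1+\varphi_2)$, so that $s=t^2$ and $\xi\sim N(t,1)$. For $y>0$, the event
$$E_y=\{2|\xi|\chi<y(t^2+\xi^2-\chi^2)\}$$
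equals $\{\hat L_n(k^*)>c\}$ for some $c\in(0,1)$ that depends only on $y$. It contains $\{2|\xi|\chi<y(t^2-\chi^2)\}$. Hence $\liminf_{y\to0}P(E_y)/y>0$ for $t=1$.

On the other hand,
$$E_y\subset\{|\xi|<yt^2/\chi\}\cup\{\chi<y|\xi|\},$$
and the last event has probability $\mathcal O(y^{m-1})=o(y)$. Therefore
$$\limsup_{y\to0}\frac{P(E_y)}y\le\frac{2t^2e^{-t^2/2}}{\sqrt{2\pi}}\,\mathbb E\chi^{-1}.$$
The right side is finite and tends to zero as $t\to\infty$. Choose $t$ large and then $y$ small. □

### B Verification of equation (4.13)

Let $\Pi$ and $\tilde\Pi$ project on the first $d$ eigenfunctions of $K$ and $\tilde K$, respectively. Put
$$f=\sqrt\tau\Delta_n,\qquad v=\sum_{j>d}\frac{\langle f,\varphi_j\rangle}{\lambda_d-\lambda_j}\varphi_j,\qquad\tilde v=\tilde{\mathcal R}(\tilde\lambda_d)z .$$
Then $(\lambda_d-K)v=f-\Pi f$ and $(\tilde\lambda_d-\tilde K)\tilde v=z-\tilde\Pi z$.

By (3.1), (4.7) and (4.8), the norms of $\Pi f$, $\tilde\Pi z$ and $\Pi-\tilde\Pi$ are $\mathcal O_P(n^{-1/2})$. Since $\Pi v=\tilde\Pi\tilde v=0$, both $\langle\Pi f,\tilde v\rangle$ and $\langle\tilde\Pi z,v\rangle$ are $\mathcal O_P(n^{-1})$. It follows that
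$$\begin{aligned}\varepsilon_n-\tilde g(\tilde\lambda_d)&=\langle z,\tilde v\rangle-\langle f,v\rangle\\&=\langle z-f,\tilde v+v\rangle+\langle f,\tilde v\rangle-\langle z,v\rangle\\&=\langle z-f,\tilde v+v\rangle+\langle(\tilde K-K)v,\tilde v\rangle-(\tilde\lambda_d-\lambda_d)\langle v,\tilde v\rangle+\mathcal O_P(n^{-1}).\end{aligned}$$
Both $v$ and $\tilde v$ converge in probability to $w_d$. Multiplying by $-\sqrt n$ and using (4.7) gives (4.13). □
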